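\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\bias}{bias}

\begin{document}

\title{Sequential Identification of Latent Graphical Models\\
from Logarithmically Many Visible Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential learning framework of Park, Yang and Shin recovers a pairwise binary graphical model (GM) on a random $d$-regular graph, $d\ge5$, when a small constant fraction of its $n$ nodes is latent. We show that the model remains identifiable when all but logarithmically many nodes are latent. With high probability, \emph{every} set of at least $11\log_2 n$ visible nodes determines the graph and its generic parameters up to relabeling. For a visible set chosen independently of the graph, $\log_2 n$ plus any diverging term suffices, whereas $\log_2 n$ nodes never do. There is no restriction on the signs or strengths of the interactions. The proof combines a new sequential scheme, which needs at most one iteration per latent node and no information on labels, with a rank certificate over the binary field. Our results concern uniqueness; they do not provide an efficient estimator.
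\end{abstract}

\section{Introduction}

A graphical model (GM) with latent variables can be learned only if the distribution of its visible variables determines its parameters. On loopy graphs this is hard to decide. Tensor methods \cite{anandkumar14,chaganty} settle the question for a latent node with three conditionally independent visible views, but most latent nodes of a loopy graph have no such views.

Park, Yang and Shin \cite{park} create views by conditioning and marginalizing, and reuse recovered marginals in later steps. Their main theorem \cite[Theorem 5]{park} takes as input a family of consistent labels for the latent nodes. It says that if their scheme recovers all pairwise marginals, it does so in $O(n^{K+L})$ iterations, where $n$ is the number of nodes and $K,L$ bound the sizes of the conditioning sets and local structures. They show that the scheme succeeds on a random $d$-regular graph, $d\ge5$, with at most $c(d)n$ latent nodes \cite[Lemma 9]{park}. Their proof takes $c(d)<1/(2d(d-1))$, so more than $97\%$ of the nodes are visible. Counting parameters, on the other hand, only demands about $\log_2 n$ visible nodes.

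\vspace{0.05in}
\noindent{\bf Contribution.}
We close this gap for identifiability. We introduce two concepts, parity certificates and open nodes. A parity certificate is a binary matrix that specifies a complex parameter at which the Jacobian of the model has orthogonal columns. An open node satisfies a rank condition under which uniqueness passes from the node to all its neighbors. They lead to the following results.
\begin{itemize}
\item[$\circ$] A sequential theorem (Theorem \ref{thm:seq}) gives uniqueness of generic parameters after at most one iteration per latent node. It needs neither conditionally independent views nor a family of consistent labels.
\item[$\circ$] On a random $d$-regular graph, $d\ge5$, the scheme succeeds simultaneously for all visible sets of size at least $11\log_2 n$ (Theorem \ref{thm:regular}(a)). The number of arbitrarily placed latent nodes thus rises from $c(d)n$ to $n-11\log_2 n$. The graph is determined too, among $d$-regular graphs on $n$ nodes.
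\item[$\circ$] For a fixed visible set $O$, it succeeds as soon as $|O|-\log_2 n\to\infty$ (Theorem \ref{thm:regular}(b)). This is optimal up to the arbitrarily slowly diverging term.
\end{itemize}
The improvement is in the class of identifiable models. An iteration in \cite{park} computes a marginal explicitly, under a faithfulness assumption. An iteration here proves that a marginal is unique, for parameters outside a null set.

\vspace{0.05in}
\noindent{\bf Related works.}
Efficient algorithms for loopy latent GMs are known when latent nodes are isolated \cite{bms}, or when correlations decay and latent nodes are close to visible ones relative to the girth \cite{av}. The visible distribution of a bounded-degree ferromagnetic restricted Boltzmann machine (RBM) can also be learned efficiently \cite{bkmm}. Identifiability has been obtained from Kruskal's theorem \cite{amr}, from tensor unfoldings in bipartite models \cite{gu}, and from boundary correlations in planar Ising models \cite{gp}. The closest results with logarithmically many visible nodes are the dimension theorems for RBMs \cite{cms,mm}. There, every latent node is adjacent to every visible node, and the conclusion is that there are finitely many solutions. We know of no earlier result for bounded-degree graphs with $O(\log n)$ visible nodes.

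Several of our tools are borrowed. The complex points we use are graph states, and the orthogonality computation is that of quantum graph codes \cite{sw}. Haferkamp et al.\ \cite{haferkamp} evaluate a Jacobian at Clifford circuits to bound the dimension of a family of quantum circuits. The passage from redundant local uniqueness to global uniqueness is inspired by Tanigawa's theorem in rigidity theory \cite{tanigawa}. We use unique neighbors as in expander codes \cite{ss}, and standard Fourier estimates for small-bias distributions \cite{nn}. Lemma \ref{lem:balance} is an instance of the star--edge entropy comparison of Backhausz and Szegedy \cite{bs}. Related counts over finite fields appear in \cite{huang,meszaros}, and a very similar estimate in \cite[Section 3]{singular}.

\section{Preliminaries}

\subsection{Graphical Model and Identifiability}

Let $G=(V,E)$ be a simple graph on $n$ nodes. A GM on $G$ with real parameter $\beta,\gamma$ is the distribution
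\[
\mathbb P_{\beta,\gamma}(x)\propto\exp\Big(\sum_{uv\in E}\beta_{uv}x_ux_v+\sum_{v\in V}\gamma_vx_v\Big),\qquad x\in\{0,1\}^V .
\]
The nodes of $O\subset V$ are visible and those of $H=V\setminus O$ are latent. A \emph{relabeling} permutes the latent nodes and exchanges the states $0,1$ at some of them. It does not change the law of $x_O$. We call $\beta,\gamma$ \emph{generic} if the numbers $e^{\beta_{uv}},e^{\gamma_v}$ are algebraically independent over $\Q$. Lebesgue almost every parameter is generic.

\begin{definition}[Identifying Set]
The set $O$ is identifying if, for every generic $\beta,\gamma$, each GM on $G$ with the same law of $x_O$ is a relabeling of $\mathbb P_{\beta,\gamma}$. When $G$ is $d$-regular, $O$ is strongly identifying if this holds for each GM on each $d$-regular graph on $V$.
\end{definition}

The competing GM need not be generic. For an identifying set, the true parameter is therefore the only maximizer of the population likelihood of $x_O$, up to relabeling. Put $p=1+n+|E|$.

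\begin{proposition}\label{prop:count}
If $O$ is identifying, then $|O|\ge\log_2 p$.
\end{proposition}

Indeed, otherwise the law of $x_O$ is a smooth map from $\mathbb R^{p-1}$ to a simplex of smaller dimension. Its fibers have positive dimension on the open set where its rank is maximal. This set contains generic points, and there are only finitely many relabelings.

\subsection{Weighted Marginals}

We write $N(v)$ and $N[v]$ for open and closed neighborhoods. Subsets of $V$ are identified with vectors in $\F^V$, so that $+$ is symmetric difference and $|\cdot|$ is cardinality. Let $\cA$ consist of the empty set, the singletons and the edges, so $|\cA|=p$. With $x^a=\prod_{v\in a}x_v$ and $\chi_a(x)=(-1)^{a\cdot x}$, let
\[
\cL=\spn\{x^a:a\in\cA\}=\spn\{\chi_a:a\in\cA\}.
\]
For $\theta\in(\mathbb C\setminus\{0\})^{\cA}$, a set $U\subset V$ and a function $f$ on $\{0,1\}^V$, define
\[
\omega(x)=\prod_{a\in\cA}\theta_a^{x^a},\qquad
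\av{f}_U(s)=\sum_{x:\,x_U=s}f(x)\,\omega(x),\qquad Z_U=\av{1}_U .
\]
If $\theta_v=e^{\gamma_v}$ and $\theta_{uv}=e^{\beta_{uv}}$, then $Z_U$ is proportional to the law of $x_U$. The coordinate $\theta_\emptyset$ is a free scale. Since $\theta_a\,\partial Z_U/\partial\theta_a=\av{x^a}_U$, the Jacobian of $Z_U$ has rank $p$ exactly when $\av{\cdot}_U$ is injective on $\cL$.

\section{Parity Certificates and Open Nodes}

\subsection{Key Ideas}

We need injectivity on spaces slightly larger than $\cL$.

\begin{definition}[Resolving]
Let $\cF$ be a space spanned by rational-valued functions on $\{0,1\}^V$. A set $U$ resolves $\cF$ if $\av{\cdot}_U$ is injective on $\cF$ for some complex $\theta$.
\end{definition}

In a rational basis, the entries of this map are polynomials in $\theta$ over $\Q$. Injectivity at one point thus gives injectivity at every $\theta$ with algebraically independent coordinates. If $U$ resolves $\cF$, so does every superset of $U$.

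The test point need not define a probability distribution. Taking its coordinates to be fourth roots of unity turns the question into linear algebra over $\F$.

\begin{proposition}[Parity Certificate]\label{prop:cert}
Let $\cS\subset\F^V$. Let $M$ be a symmetric $V\times V$ matrix over $\F$ whose nonzero off-diagonal entries lie on edges of $G$. If no nonzero $y$ with $y_U=0$ satisfies $My\in\cS+\cS$, then $U$ resolves $\spn\{\chi_a:a\in\cS\}$.
\end{proposition}

The proof is in Appendix \ref{app:cert}. To see why few visible nodes can suffice, suppose that $M$ is invertible. Then $U$ only has to meet the support of $M^{-1}b$ for each nonzero $b\in\cS+\cS$. In our applications there are polynomially many such supports, each of linear size.

\subsection{Labeling Issues}

Resolving $\cL$ shows that there are finitely many solutions. It does not show that a latent variable of one solution corresponds to a latent variable of another. The following notion provides this correspondence. For an edge $uv$ and a node $v$, let
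\begin{align*}
\cF_{uv}&=\cL+x_u\cL+x_v\cL+x_ux_v\cL=\spn\{\chi_{a+c}:a\in\cA,\ c\subset\{u,v\}\},\\
\cQ_v&=\spn\{\chi_b:b\subset N[v],\ |b\setminus\{v\}|\le2\}.
\end{align*}

\begin{definition}[Open Node]
A node $v\in V$ is open for $U$ if $U$ resolves $\cQ_v$ and each of the spaces $\cF_{uv}$, $u\in N(v)$.
\end{definition}

One matrix can certify all nodes at once. Let
\[
\cB=(\cA+\cA+\cA)\cup\bigcup_{v\in V}\{b\subset N[v]:|b\setminus\{v\}|\le4\}.
\]
By Proposition \ref{prop:cert}, every node is open for $U$ if some $M$ as in that proposition satisfies
\begin{equation}\label{eq:cert}
My\notin\cB\quad\text{for all $y\ne0$ with $y_U=0$.}
\end{equation}
Given $M$, this can be checked in polynomial time by Gaussian elimination. For bounded degree, $|\cB|=O(n^3)$.

\section{Sequential Identification}

Algorithm \ref{alg:seq} maintains a set $U$ of nodes whose joint law is determined, up to relabeling, by the law of $x_O$. Each identified node makes it easier for others to be open. The procedure depends only on $G$ and $O$.

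\begin{algorithm}[ht]
\caption{Sequential Identification}\label{alg:seq}
\begin{algorithmic}[1]
\STATE {\bf Input} $G=(V,E)$ and $O\subset V$; set $U\leftarrow O$
\WHILE{some $v\in U$ with $N(v)\not\subset U$ is open for $U$}
\STATE $U\leftarrow U\cup N(v)$
\ENDWHILE
\STATE {\bf Return} $U$
\end{algorithmic}
\end{algorithm}

Since openness is monotone in $U$, the output is the smallest superset of $O$ on which no iteration is possible. In particular, it is monotone in $O$.

\begin{assumption}\label{as:graph}
Every node has degree at least $3$, and $N[u]\not\subset N[v]$ whenever $u,v$ are adjacent.
\end{assumption}

\begin{theorem}\label{thm:seq}
Algorithm \ref{alg:seq} stops within $|H|$ iterations. Under Assumption \ref{as:graph}, the following hold.
\begin{itemize}
\item[(a)] If $G$ is regular and the algorithm returns $V$, then $O$ is strongly identifying.
\item[(b)] If $G$ is connected, not necessarily regular, and every node is open for $O$, then the algorithm returns $V$ and $O$ is identifying.
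\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:seq}. Two solutions give two systems of coordinates on the same family of visible laws. We compare second derivatives in the two systems. If differentiation in $\gamma_v$ agrees in both and $v$ is open, then the same is true at every neighbor of $v$, after a relabeling.

\section{Examples}

From now on $d\ge5$ is fixed, and implicit constants may depend on $d$.

\vspace{0.05in}
\noindent{\bf Expander graph.}
A \emph{unique neighbor} of $S\subset V$ is a node outside $S$ with exactly one neighbor in $S$. Fix $\alpha\in(0,1/2]$.

\begin{condition}\label{cond:exp}
$G$ is connected and $d$-regular, and
\begin{itemize}
\item[(i)] no set of at most $8$ nodes spans more edges than it has nodes;
\item[(ii)] every $S$ with $|S|\le\alpha n$ has at least $\frac{11}{4}|S|$ unique neighbors.
\end{itemize}
\end{condition}

\begin{lemma}\label{lem:exp}
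Let $G$ satisfy Condition \ref{cond:exp}, and let $O$ be the set obtained from at least $(4/\alpha)\ln n$ independent uniform draws from $V$. Then $O$ is strongly identifying with probability $1-O(1/n)$.
\end{lemma}

The proof is in Appendix \ref{app:exp}.

\vspace{0.05in}
\noindent{\bf Random regular graph.}
Here we can treat all visible sets at once, and also locate the threshold for a typical one. We write a.a.s.\ for ``with probability tending to one as $n\to\infty$, with $dn$ even''.

\begin{theorem}\label{thm:regular}
Let $G$ be a uniformly random $d$-regular graph on $n$ nodes, where $d\ge5$ is fixed.
\begin{itemize}
\item[(a)] A.a.s., every $O\subset V$ with $|O|\ge11\log_2 n$ is strongly identifying.
\item[(b)] If $O=O_n$ is fixed before $G$ is drawn and $|O|-\log_2 n\to\infty$, then a.a.s.\ $O$ is strongly identifying.
\item[(c)] No set with $|O|\le\log_2 n+\log_2(1+d/2)$ is identifying.
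\end{itemize}
In (a) and (b), Algorithm \ref{alg:seq} a.a.s.\ returns $V$.
\end{theorem}

Part (c) is Proposition \ref{prop:count}. Parts (a) and (b) are proved in Appendix \ref{app:regular}. The proof of (b) uses the sequential nature of the scheme. It first identifies the nodes within distance two of most visible nodes, and then applies (a) to this larger set.

Parts (a) and (b) fail for $d=3$. Suppose that a latent node $v$ of degree $3$ lies in a triangle. Consider the four parameters $\gamma_u$, $u\in N[v]$, the three edge parameters at $v$, and that of the remaining edge of the triangle. These eight parameters affect the law of the other variables only through a positive function of $x_{N(v)}$ up to scale, which has seven degrees of freedom. So the model is not identifiable. A random cubic graph contains a triangle with probability tending to $1-e^{-4/3}$ \cite{wormald}.

\section{Conclusion}

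On random regular graphs of degree at least five, the number of visible nodes needed for generic identifiability is essentially the one given by counting parameters. We leave open the case $d=4$ and the best constant in Theorem \ref{thm:regular}(a). Our certificates are evaluated at complex parameters and give no bound on the conditioning of the real problem. The sample and computational cost of learning from so few nodes therefore also remains open.

\appendix

\section{Proof of Proposition \ref{prop:cert}}\label{app:cert}

Lift the entries of $M$ to $\{0,1\}\subset\mathbb Z$. Take $\theta_\emptyset=1$, $\theta_v=\mathrm i^{M_{vv}}$ and $\theta_{uv}=(-1)^{M_{uv}}$, where $\mathrm i^2=-1$. Then $\omega(x)=\mathrm i^{x^\top Mx}$. Since $M$ is symmetric, $x^\top Mx$ modulo $4$ depends only on $x$ modulo $2$. Hence
\begin{equation}\label{eq:quad}
\omega(x+y)=\omega(x)\,\omega(y)\,(-1)^{x\cdot My}\qquad(x,y\in\F^V).
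\end{equation}
Two configurations that agree on $U$ have the form $x+y$ and $x$ with $y_U=0$. Using \eqref{eq:quad} and $|\omega|=1$, we get
\begin{align}
\sum_s\av{\chi_a}_U(s)\,\overline{\av{\chi_b}_U(s)}
&=\sum_{y:\,y_U=0}\chi_a(y)\,\omega(y)\sum_x(-1)^{x\cdot(a+b+My)}\notag\\
&=2^n\sum_{y:\,y_U=0,\ My=a+b}\chi_a(y)\,\omega(y).\label{eq:gram}
\end{align}
For $a,b\in\cS$, only $y=0$ can contribute, and it does so exactly when $a=b$. The vectors $\av{\chi_a}_U$, $a\in\cS$, are therefore nonzero and orthogonal. \qed

\section{Proof of Theorem \ref{thm:seq}}\label{app:seq}

Each iteration adds a latent node, which gives the bound $|H|$. In case (b), $O$ resolves $\cL$ and so is nonempty, and the algorithm returns $V$ by connectivity. Uniqueness is clear if $O=V$. Otherwise, in both cases, some node is open for $O$, so $O$ resolves $\cL$.

Take a generic GM on $G$ and a GM on $G'$ with the same law of $x_O$. Here $G'$ is regular of the same degree in case (a), and $G'=G$ in case (b). Primes refer to the second model. Both $\theta$ and $\theta'$ have $p$ coordinates. Choose $\theta_\emptyset>0$ so that the coordinates of $\theta$ are algebraically independent, and choose $\theta'_\emptyset$ so that $Z_O=Z'_O$.

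\paragraph{Two systems of derivations.}
The Jacobian of $Z_O$ has rank $p$, so the field $\Q(Z_O)$ generated by its entries has transcendence degree $p$. This field lies in both $\Q(\theta)$ and $\Q(\theta')$. Hence the coordinates of $\theta'$ are algebraically independent too, and $\mathbb K=\Q(\theta,\theta')$ is algebraic over each of $\Q(\theta)$ and $\Q(\theta')$.

In characteristic zero, derivations extend uniquely to algebraic extensions. The derivations of $\mathbb K$ thus form a $\mathbb K$-vector space with two bases, $(\theta_a\partial/\partial\theta_a)_{a\in\cA}$ and $(\theta'_a\partial/\partial\theta'_a)_{a\in\cA'}$. The members of each basis commute with one another.

In this appendix, function spaces are taken over $\mathbb K$. A derivation acts on the values of a function, and so preserves every space spanned by rational-valued functions. For a derivation $\delta$, put
\[
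g_\delta=\delta\omega/\omega\in\cL,\qquad g'_\delta=\delta\omega'/\omega'\in\cL'.
\]
The maps $\delta\mapsto g_\delta$ and $\delta\mapsto g'_\delta$ are linear bijections. We say that $g_\delta$ and $g'_\delta$ \emph{correspond}. The product rule gives
\begin{equation}\label{eq:product}
\delta\av{f}_U=\av{\delta f+g_\delta f}_U,
\end{equation}
and likewise in the second model. In particular $\av{g_\delta}_O=\delta Z_O=\av{g'_\delta}'_O$. We also have $\av{1}_O=\av{1}'_O$ and $\av{x_o}_O=\av{x_o}'_O$ for $o\in O$. By injectivity on $\cL$, each of $1$ and $x_o$, $o\in O$, corresponds to itself.

\paragraph{The invariant.}
We show that the following holds throughout the algorithm, after relabeling the second model:
\begin{equation}\label{eq:inv}
x_u\text{ corresponds to }x_u\text{ for every }u\in U.
\end{equation}
A relabeling changes $\theta'$ by an invertible monomial substitution, so it preserves $\mathbb K$ and everything above.

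Property \eqref{eq:inv} implies $Z_U=Z'_U$. Indeed, if $g_\delta=g'_\delta=x_u$ and $u\notin T$, then in both models
\[
Z_{T\cup\{u\}}(s,1)=\delta Z_T(s),\qquad Z_{T\cup\{u\}}(s,0)=Z_T(s)-\delta Z_T(s),
\]
so we can add the nodes of $U\setminus O$ one at a time. For $U=V$ we obtain $\omega=\omega'$, which proves the theorem. The graphs then agree as well, since all edge parameters are nonzero.

Assume \eqref{eq:inv}, and let $v\in U$ be open for $U$. It remains to extend \eqref{eq:inv} to $N(v)$. Call $\delta$ \emph{rational} if $g'_\delta$ is rational-valued. Rational derivations commute, so any two of them satisfy
\begin{equation}\label{eq:commute}
\delta g_\eta=\eta g_\delta .
\end{equation}
If $\delta,\eta,\zeta$ are rational and $g'_\delta g'_\eta=g'_\zeta$, then $\delta\eta Z'_U=\zeta Z'_U$ by \eqref{eq:product}. Since $Z_U=Z'_U$, this gives
\begin{equation}\label{eq:second}
\av{g_\delta g_\eta+\delta g_\eta-g_\zeta}_U=0 .
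\end{equation}

Fix $u'\in N'(v)$. Define $\delta,\zeta$ by $g'_\delta=x_{u'}$ and $g'_\zeta=x_vx_{u'}$, and write $g=g_\delta$.

\paragraph{Step 1: the form of $g$.}
Apply \eqref{eq:second} with $g_\eta=g'_\eta=x_v$ to get $\av{x_vg-g_\zeta}_U=0$. As $U$ resolves $\cL+x_v\cL$, we have $g_\zeta=x_vg$. Since both $g$ and $x_vg$ lie in $\cL$, the restrictions $g_0,g_1$ of $g$ to $x_v=0,1$ are affine functions of $x_{N(v)}$. Neither is constant, because $1,x_v,g,x_vg$ correspond to the linearly independent functions $1,x_v,x_{u'},x_vx_{u'}$.

Next apply \eqref{eq:second} to the identity $x_{u'}^2=x_{u'}$. The function $g^2+\delta g-g$ lies in $\cQ_v$, so
\begin{equation}\label{eq:idem}
g^2+\delta g-g=0.
\end{equation}
Thus each $g_i^2$ is affine, which forces $g_i$ to depend on a single variable:
\[
g_i=c_i+a_ix_{u_i},\qquad a_i\ne0,\quad u_i\in N(v),\quad i=0,1.
\]
The functions $1-x_v$ and $(1-x_v)x_{u'}$, $u'\in N'(v)$, are linearly independent. They correspond to $1-x_v$ and the respective functions $(1-x_v)g_0$. Therefore the map $u'\mapsto u_0$ from $N'(v)$ to $N(v)$ is injective.

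\paragraph{Step 2: a lower bound on a dimension.}
Let $W=\{f\in\cL:gf\in\cL\}$. Let $g'_\eta$ be one of the monomials $1$, $x_{u'}$, $x_w$, $x_{u'}x_w$ with $w\in N'(u')$. Its product with $x_{u'}$ lies in $\cL'$. By \eqref{eq:second}, there is $f\in\cL$ with $\av{gg_\eta-f}_U=0$.

Since $v\in U$, this equation remains true after multiplying $gg_\eta-f$ by the indicator of $x_v=i$. The resulting function lies in $\cF_{u_iv}$, so it is zero. Hence $gg_\eta=f$ and $g_\eta\in W$. We conclude that
\begin{equation}\label{eq:lower}
\dim W\ge2+2\deg'(u').
\end{equation}

\paragraph{Step 3: an upper bound.}
We claim that
\begin{equation}\label{eq:upper}
\dim W\le2+2\deg(u_0),\quad\text{with equality only if $g$ depends on $x_{u_0}$ alone.}
\end{equation}
If $g$ depends on $x_{u_0}$ alone, then $W$ is spanned by $1,x_{u_0},x_w,x_{u_0}x_w$ for $w\in N(u_0)$, and equality holds.

Otherwise, let $P=\{v,u_0,u_1\}$. Expand $f\in W$ in the variables outside $P$. It has no term $x_wx_{w'}$ with $w,w'\notin P$, since $g$ is not constant. So
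\[
f=f_P+\sum_{w\notin P}x_w\ell_w,
\]
where $f_P\in\cL$ depends only on $x_P$, and both $\ell_w$ and $g\ell_w$ are affine functions of $x_{N(w)\cap P}$.

Suppose first that $u_0\ne u_1$. On $x_v=0$ and on $x_v=1$, the coefficient of $x_{u_0}x_{u_1}$ in $g\ell_w$ must vanish. So $\ell_w$ involves neither $x_{u_1}$ nor $x_{u_0}$, and is a function of $x_v$. The slope of $g\ell_w$ in $x_{u_i}$ is then $a_i\ell_w(i)$ on $x_v=i$, and zero on $x_v=1-i$. These slopes agree, so $\ell_w=0$. Hence $\dim W\le7<2+2\deg(u_0)$.

Suppose now that $u_0=u_1=u$ and that $g$ depends on $x_v$. There are three cases for $w\notin P$.
\begin{itemize}
\item[$\circ$] If $w\notin N(u)$, then neither $\ell_w$ nor $g\ell_w$ depends on $x_u$. As $a_0a_1\ne0$, we get $\ell_w=0$.
\item[$\circ$] If $w\in N(u)\setminus N(v)$, then $\ell_w$ is a function of $x_u$. It must vanish at a value of $x_u$ where $g$ depends on $x_v$. This leaves at most one dimension.
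\item[$\circ$] If $w\in N(u)\cap N(v)$, the coefficient of $x_ux_v$ in $g\ell_w$ must vanish. This is a nontrivial condition on the affine function $\ell_w$, since $g$ is not constant. It leaves at most two dimensions.
\end{itemize}
The second case occurs by Assumption \ref{as:graph}. Hence $\dim W<4+2(\deg(u)-1)$, which proves \eqref{eq:upper}.

\paragraph{Step 4: matching the neighbors.}
By \eqref{eq:lower} and \eqref{eq:upper}, $\deg'(u')\le\deg(u_0)$. Since $u'\mapsto u_0$ is injective,
\[
\sum_{u'\in N'(v)}\deg'(u')\le\sum_{u\in N(v)}\deg(u).
\]
In case (a), the two sides are equal by regularity. In case (b), the second model is generic and all its nodes are open for $O$, so exchanging the two models gives the reverse inequality. In both cases, $u'\mapsto u_0$ is a bijection and equality holds in \eqref{eq:upper}. Thus $g$ is a nonconstant function of $x_u$, where $u=u_0$.

By \eqref{eq:commute}, $x_v\,\delta g=\delta g_\zeta=\zeta g$. Both $\delta g$ and $\zeta g$ depend only on $x_u$, so $\delta g=0$. Now \eqref{eq:idem} gives $g^2=g$, so $g$ is $x_u$ or $1-x_u$.

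Each $x_u$ with $u\in N(v)$ therefore corresponds to some $x_{u'}$ or $1-x_{u'}$. By linear independence, the nodes $u'$ obtained from $u\in N(v)\setminus U$ are distinct and lie outside $U$. A relabeling outside $U$ extends \eqref{eq:inv} to $U\cup N(v)$. \qed

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

By Condition \ref{cond:exp}(i), no two nodes have three common neighbors. In particular, Assumption \ref{as:graph} holds. Call a matrix over $\F$ \emph{admissible} if it agrees with the adjacency matrix of $G$ off the diagonal. For admissible $M$, every unique neighbor of $y$ belongs to $My$. Hence
\begin{equation}\label{eq:expand}
|y|\le\alpha n\quad\Longrightarrow\quad|y|\le\tfrac4{11}|My|.
\end{equation}

\begin{lemma}\label{lem:local}
Under Condition \ref{cond:exp}, if $M$ is admissible and $0<|y|\le\alpha n$, then $My\notin\cB$.
\end{lemma}

\begin{proof}
Suppose that $b=My\in\cB$. Then $|b|\le6$, so $|y|\le2$. If $|y|=2$, then $y$ has at least six unique neighbors. They make up $b$, which must be a union of three disjoint edges. So $y\cup b$ has $8$ nodes and spans at least $9$ edges, a contradiction.

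If $y=\{w\}$, then $N(w)\subset b$. When $b\in\cA+\cA+\cA$, three members of $\cA$ cover the $d\ge5$ nodes of $N(w)$. Two of them are then distinct edges inside $N(w)$, and together with $w$ they violate Condition \ref{cond:exp}(i). When $b\subset N[v]$ and $|b\setminus\{v\}|\le4$, we have $w\ne v$, and these two nodes have four common neighbors. This is again impossible.
\end{proof}

There is an invertible admissible $M$: choose the diagonal entries in order so that each leading principal minor equals $1$. By Lemma \ref{lem:local}, $|M^{-1}b|>\alpha n$ for every nonzero $b\in\cB$. The set $O$ misses the support of such a vector with probability at most $n^{-4}$. So \eqref{eq:cert} holds for $U=O$ with probability $1-O(1/n)$, and Theorem \ref{thm:seq} applies. \qed

\section{Proof of Theorem \ref{thm:regular}}\label{app:regular}

Throughout, $n$ is sufficiently large, and
\[
\Lambda=\lfloor\ln^2n\rfloor,\qquad\varepsilon=n^{-1/3},\qquad
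\bias(y)=\frac1n\sum_{w\in V}(-1)^{y_w}=1-\frac{2|y|}n .
\]

\subsection{Properties of the Random Graph}

We use the following standard facts. The configuration model is simple with probability bounded away from zero, and is uniform given simplicity. A.a.s., $G$ is connected and satisfies Condition \ref{cond:exp}(i) \cite{wormald}. For each $\eta>0$ there is $\alpha_0>0$ such that, a.a.s., every set $X$ with $|X|\le\alpha_0n$ spans at most $(1+\eta)|X|$ edges; this is the small-set edge expansion of \cite[Section 4.6]{hlw}.

Take $\eta=1/(8(d+1))$ and $\alpha=\alpha_0/(d+1)$, and let $|S|\le\alpha n$. Let $T$ be the set of nodes outside $S$ with at least two neighbors in $S$. Let $e$ count the edges inside $S$, and let $f\ge2|T|$ count those between $S$ and $T$. Taking $X=S\cup T$ gives $e+f\le|S|+f/2+|S|/8$. So $S$ has $d|S|-2e-f\ge(d-9/4)|S|$ unique neighbors. Thus Condition \ref{cond:exp} holds a.a.s.

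\begin{lemma}\label{lem:balance}
A.a.s.\ there is an invertible admissible $M$ such that $|\bias(y)|\le\varepsilon$ for every $y$ with $|y|>\alpha n$ and $|My|\le\Lambda$.
\end{lemma}

\begin{proof}
Work in the configuration model, with adjacency matrix $A$ and loops counted twice. Let $M_0=A+\iota I$ over $\F$, where $\iota\in\{0,1\}$ makes $d+\iota$ odd.

Given $y$ and a pairing, record at each node its own bit and the $d$ bits at the other ends of its half-edges. The \emph{type} $\nu$ is the empirical distribution of these records. There are $n^{O(1)}$ types. Let $(Y,X_1,\dots,X_d)$ be drawn from $\nu$, with its last $d$ coordinates then permuted uniformly at random. For a type that can occur, the law $\mu$ of $(Y,X_j)$ is symmetric. So every coordinate is Bernoulli with mean $\rho=|y|/n$. The sum $\iota Y+X_1+\dots+X_d$ is odd with probability $r=|M_0y|/n$.

Write $\mathsf H$ for entropy and $h$ for binary entropy, in nats. At most $e^{n\mathsf H(Y,X_1,\dots,X_d)}$ arrays of records have type $\nu$, since symmetrizing does not decrease entropy. With $m=dn$, a given array is consistent with the random pairing with probability
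\[
\frac{(m\mu_{00}-1)!!\,(m\mu_{11}-1)!!\,(m\mu_{01})!}{(m-1)!!}\le n^{O(1)}e^{-m\mathsf H(\mu)/2},
\]
by Stirling's formula. Put
\[
D=d\,h(\rho)-\mathsf H(Y,X_1,\dots,X_{d-1}),\qquad I_0=2h(\rho)-\mathsf H(\mu).
\]
Subadditivity of entropy given $Y$ yields $D\ge(d-1)I_0\ge0$. The parity relation yields $\mathsf H(X_d\mid Y,X_1,\dots,X_{d-1})\le h(r)$. Hence the expected number of vectors $y$ of type $\nu$ is at most
\begin{equation}\label{eq:first}
n^{O(1)}e^{n(-D+dI_0/2+h(r))}\le n^{O(1)}e^{n(-D/4+h(r))}.
\end{equation}
Taking $r=0$ gives $\mathbb E|\ker M_0|\le n^{O(1)}$. So $M_0$ has corank at most $\Lambda$ a.a.s.

The quantity $D$ is the relative entropy of $(Y,X_1,\dots,X_{d-1})$ from the product of its marginals. Let $t=\bias(y)$. Pinsker's inequality, applied to the function $(-1)^{\iota Y+X_1+\dots+X_{d-1}}$, gives
\[
|t-t^{d-1+\iota}|\le\sqrt{2D}+2r .
\]
The exponent $d-1+\iota$ is even. So if $|y|>\alpha n$, that is, $t<1-2\alpha$, the left side is at least $2\alpha|t|$. If moreover $|t|>\varepsilon$ and $r\le2\Lambda/n$, then $D\ge\alpha^2n^{-2/3}$, while $nh(r)=O(\ln^3n)$. The sum of \eqref{eq:first} over these types is $o(1)$. Thus a.a.s.\ every $y$ with $|y|>\alpha n$ and $|M_0y|\le2\Lambda$ has $|\bias(y)|\le\varepsilon$. Both conclusions survive conditioning on simplicity.

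Let $T$ index a basis of the columns of $M_0$. By symmetry, the principal submatrix on $T$ is invertible, and its Schur complement is zero. Adding $1$ to the diagonal entries outside $T$ therefore gives an invertible matrix $M$. At most $\Lambda$ entries change, so $|M_0y|\le|My|+\Lambda$.
\end{proof}

Fix a graph satisfying Condition \ref{cond:exp}, and a matrix $M$ as in Lemma \ref{lem:balance}. Put $\Gamma=M^{-1}$. A vector $b$ with $|b|\le\Lambda$ is \emph{short} if $|\Gamma b|\le\alpha n$, and \emph{long} otherwise. We will use three properties.
\begin{itemize}
\item[(P1)] If $b$ is long, then $|\bias(\Gamma b)|\le\varepsilon$.
\item[(P2)] If $b$ is short, then $|\Gamma b|\le\frac4{11}|b|$. So a sum of two short vectors is short, provided that its size is at most $\Lambda$.
\item[(P3)] Every nonzero member of $\cB$ is long.
\end{itemize}
They follow from Lemma \ref{lem:balance}, \eqref{eq:expand} and Lemma \ref{lem:local}, respectively. By Theorem \ref{thm:seq}(a), it suffices to show that Algorithm \ref{alg:seq} returns $V$.

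\subsection{Arbitrary Visible Sets}\label{app:all}

We prove that every node is open for every set $O$ of size $k=\lceil11\log_2n\rceil$. This gives part (a). We obtain a certificate by changing a few diagonal entries of $M$ at random.

The short subsets of $O$ form a subspace by (P2). Its image under $\Gamma$ has the same dimension, and consists of vectors of size at most $4k/11$. A subspace of dimension $m$ contains a vector of size at least $m$, because it projects onto some $m$ coordinates. So at most $2^{4k/11}$ subsets of $O$ are short.

Fix $b$, and let $N_j$ count the sets $z$ of size $j$ with $(\Gamma(b+z))_O=0$. We bound $j!N_j$ by the number of ordered $j$-tuples of nodes, repetitions allowed, whose sum $z$ satisfies this equation. Fourier inversion on $\F^O$, the symmetry of $\Gamma$, and (P1) give
\begin{equation}\label{eq:Nj}
N_j\le\frac{n^j}{j!}\,2^{-k}\sum_{c\subset O}|\bias(\Gamma c)|^j
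\le\frac{n^j}{j!}\big(2^{-7k/11}+\varepsilon^j\big)
\le\frac{n^j}{j!}\big(n^{-7}+\varepsilon^j\big).
\end{equation}

Let $\Delta$ be diagonal, with independent entries equal to $1$ with probability $q=7\ln n/n$. With probability $1-o(1)$ it has at most $\Lambda-6$ ones. Suppose that this holds and that $M+\Delta$ fails \eqref{eq:cert} for $U=O$. Then $(M+\Delta)y=b$ for some $b\in\cB$ and some $y\ne0$ with $y_O=0$. Put $z=\Delta y$, so that $y=\Gamma(b+z)$ and $|b+z|\le\Lambda$. Lemma \ref{lem:local}, applied to $M+\Delta$, shows that $|y|>\alpha n$. Hence $|y|\ge(1-\varepsilon)n/2$ by (P1).

For fixed $b,z$ with these properties, $y$ is determined, and
\[
\mathbb P(\Delta y=z)\le q^{|z|}(1-q)^{|y|-|z|}\le2q^{|z|}n^{-7/2}.
\]
By \eqref{eq:Nj}, the sum over all such $b,z$ is at most
\[
2|\cB|\,n^{-7/2}\big(n^{-7}e^{qn}+e^{\varepsilon qn}\big)=O(n^{-1/2}).
\]
So some $M+\Delta$ satisfies \eqref{eq:cert}. \qed

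\subsection{Visible Sets near the Counting Bound}

When $|O|$ is close to $\log_2n$, some columns at the point defined by $M$ are parallel. We separate them by a first-order perturbation, using the following elementary fact.

\begin{lemma}\label{lem:perturb}
Let $J_0,J_1:X\to Y$ be linear maps between finite-dimensional complex spaces. If $J_1$ induces an injection $\ker J_0\to Y/\operatorname{im}J_0$, then any family $J_0+tJ_1+O(t^2)$ is injective for small $t\ne0$.
\end{lemma}

\begin{proof}
Extend a basis of $\ker J_0$ to a basis of $X$. Apply the map, and divide the images of the kernel vectors by $t$. The resulting vectors have linearly independent limits as $t\to0$.
\end{proof}

In the next lemmas, a \emph{pair} is an ordered pair of distinct members of $\cA$.

\begin{lemma}\label{lem:sidon}
There is $C=C(d)$ such that, for each pair $(a_1,a_2)$, at most $C$ pairs $(a_3,a_4)$ make $a_1+a_2+a_3+a_4$ short.
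\end{lemma}

\begin{proof}
Write the short sum as $My$. It has size at most $8$, so $|y|\le2$ by (P2). If $y\ne0$, then $My$ meets $a_1\cup a_2$. Otherwise it would be a subset of $a_3\cup a_4$, hence a member of $\cA+\cA$, contrary to (P3). If $|y|=2$, its nodes are within distance $2$, since otherwise $|My|\ge2d>8$. So $y$ lies within distance $3$ of $a_1\cup a_2$, and there are $O(1)$ choices for it.

Each choice determines the nonzero vector $a_3+a_4$. Every node of $a_3\cup a_4$ is within distance $1$ of this set, which leaves $O(1)$ pairs.
\end{proof}

Fix an edge $uv$ and let $\cS=\{a+c:a\in\cA,\ c\subset\{u,v\}\}$. Then $|\cS|=O(n)$, and the sum of two distinct members of $\cS$ is long by (P3). For $\xi\in\mathbb C^{\cS}$ and $w\in V$, put
\[
\hat\xi(w)=\sum_{b\in\cS}\xi_b\,(-1)^{(\Gamma b)_w}.
\]

\begin{lemma}\label{lem:anti}
There is $c_0=c_0(d)>0$ such that, if $\xi\ne0$ has at most $n^{1/20}$ nonzero entries, then $\hat\xi(w)\ne0$ for at least $c_0n$ nodes $w$.
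\end{lemma}

\begin{proof}
Normalize $\|\xi\|_2=1$, so that $\|\xi\|_1^2\le n^{1/20}$, and let $w$ be uniform. By (P1),
\[
\mathbb E|\hat\xi(w)|^2\ge1-\varepsilon n^{1/20}\ge1/2.
\]
Choose one representation $b=a+c$ for each $b\in\cS$, and split $\hat\xi$ into four parts according to $c$. Up to a sign depending on $w$, each part equals $\sum_{a\in\cA}\phi_a(-1)^{(\Gamma a)_w}$, with $\|\phi\|_2\le1$ and $\|\phi\|_1\le\|\xi\|_1$. Its fourth absolute moment is at most
\[
\varepsilon n^{1/10}+\sum_{a_1+a_2+a_3+a_4\text{ short}}|\phi_{a_1}\phi_{a_2}\phi_{a_3}\phi_{a_4}|.
\]
In this sum, $a_1=a_2$ if and only if $a_3=a_4$, by (P3). Those terms contribute at most $1$. Bound each other term by $(|\phi_{a_1}\phi_{a_2}|^2+|\phi_{a_3}\phi_{a_4}|^2)/2$. By Lemma \ref{lem:sidon}, they contribute at most $C$.

Minkowski's inequality now gives $\mathbb E|\hat\xi(w)|^4\le4^4(C+2)$. By Cauchy--Schwarz, $\mathbb P(\hat\xi(w)\ne0)\ge1/(4^5(C+2))$.
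\end{proof}

\begin{lemma}\label{lem:sharp}
Let $o_1,\dots,o_k$ be independent uniform nodes, where $k\le2\log_2n$ and $\lambda=n2^{-k}\to0$. Each fixed node $v$ is open for $O=\{o_1,\dots,o_k\}$ with probability $1-o(1)$, uniformly in $v$ and in the fixed graph.
\end{lemma}

\begin{proof}
Define the linear map $\sigma(b)=((\Gamma b)_{o_i})_{i\le k}\in\F^k$, and write $\sigma(w)=\sigma(\{w\})$. Let $j=\lfloor\frac1{20}\log_2n\rfloor$. Call a sequence $b_1,\dots,b_m$, with $m\le j$ and all $|b_i|\le8$, \emph{free} if every nonempty subsum is long. By (P1) and Fourier inversion, a free sequence satisfies
\begin{equation}\label{eq:free}
\mathbb P\big(\sigma(b_i)=\tau_i\text{ for all }i\big)\le(2^{-m}+\varepsilon)^k\le2\cdot2^{-mk}
\end{equation}
for any $\tau_1,\dots,\tau_m\in\F^k$.

For $\cQ_v$, Proposition \ref{prop:cert} only requires $\sigma(b)\ne0$ for $O(1)$ nonzero vectors $b\in\cB$. This has probability $1-o(1)$. It remains to treat $\cF_{uv}$ for one $u\in N(v)$.

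\emph{Four events.}
Partition $\cS$ into classes according to the value of $\sigma$, and let $\kappa=|\cS|-|\sigma(\cS)|$. We claim that the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(E1)] $\kappa\le c_0n/8$.
\item[(E2)] Each of the four sets $c\subset\{u,v\}$ is alone in its class.
\item[(E3)] Every class has at most $2^j\le n^{1/20}$ members.
\item[(E4)] For every $\tau$, at most $c_0n/8$ pairs $(a,a')$ satisfy $\sigma(a+a')=\tau$.
\end{itemize}
By \eqref{eq:free} with $m=1$, we have $\mathbb E\kappa\le2|\cS|^22^{-k}=O(\lambda n)$, and (E2) fails with probability $O(\lambda)$. This proves the claim for (E1) and (E2).

Suppose that a class has more than $2^j$ members, and fix $b_0$ in it. For each vector $s$, at most one $b\in\cS$ makes $b+b_0+s$ short, by (P2) and (P3). So we can successively choose $b_1,\dots,b_j$ in the class such that $(b_i+b_0)_{i\le j}$ is free. By \eqref{eq:free}, such a choice exists with probability at most
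\[
2|\cS|^{j+1}2^{-jk}=O(n)\,(O(\lambda))^j=o(1).
\]

Suppose that (E4) fails at $\tau$. For each $s$, at most $C$ pairs make $a+a'+s$ short, by (P2) and Lemma \ref{lem:sidon}. Choose $j$ pairs with value $\tau$ successively, keeping their sums free. Each step excludes at most $C2^j=o(n)$ pairs, so there are at least $(c_0n/16)^j$ such sequences. Their expected number, summed over $\tau$, is at most $2^{k+1}p^{2j}2^{-jk}$. By Markov's inequality, (E4) fails with probability at most $2^{k+1}(O(\lambda))^j=o(1)$.

Assume from now on that (E1)--(E4) hold and that the $o_i$ are distinct, which also has probability $1-o(1)$.

\emph{The perturbation.}
Take $\omega(x)=\mathrm i^{x^\top Mx}$. Put $\psi(b)=1/\omega(\Gamma b)$ and $e_\tau(s)=Z_O(s+\tau)$. By \eqref{eq:quad}, $\chi_b(x)\omega(x)=\psi(b)\omega(x+\Gamma b)$, and
\[
\av{\chi_b}_O=\psi(b)\,e_{\sigma(b)},\qquad
\psi(b+\{w\})=\psi(b)\,\psi(\{w\})\,(-1)^{(\Gamma b)_w}.
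\]
The map $\sigma$ is onto, since $\Gamma$ is invertible. By \eqref{eq:gram}, the vectors $e_\tau$ form an orthogonal basis of $\mathbb C^{\{0,1\}^O}$.

For complex numbers $t$ and $t_w$, multiply $\omega$ by $\exp\big(t\sum_wt_w\chi_{\{w\}}/\psi(\{w\})\big)$. The result is again a weight function of the model. Its matrix with columns $\av{\chi_b}_O/\psi(b)$, $b\in\cS$, equals $J_0+t\sum_wt_wB_w+O(t^2)$, where
\[
J_0\xi=\sum_b\xi_b\,e_{\sigma(b)},\qquad
B_w\xi=\sum_b\xi_b\,(-1)^{(\Gamma b)_w}e_{\sigma(b)+\sigma(w)}.
\]
We have $\ker J_0=\bigoplus_\tau K_\tau$, where $K_\tau$ consists of the vectors supported on class $\tau$ whose entries sum to zero. This kernel has dimension $\kappa$. For $\xi\in K_\tau$,
\begin{equation}\label{eq:shift}
B_w\xi=\hat\xi(w)\,e_{\tau+\sigma(w)}.
\end{equation}

We prove the following statement by induction on $\dim K'$.
\begin{quote}
Let $K'=\bigoplus_\tau K'_\tau$ with subspaces $K'_\tau\subset K_\tau$. Let $\sigma(\cS)\subset R\subset\F^k$ satisfy $|R\setminus\sigma(\cS)|+\dim K'\le\kappa$. Then some linear combination of the $B_w$ is injective on $K'$ modulo $\spn\{e_\rho:\rho\in R\}$.
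\end{quote}
The case $K'=0$ is trivial. Otherwise, pick a nonzero $\xi$ in some $K'_\tau$. We count the nodes $w$ with $\tau+\sigma(w)\in R$.

All singletons belong to $\cS$, so $\sigma$ takes at least $n-\kappa$ values on them. Hence at most $2\kappa$ nodes have $\tau+\sigma(w)\in R\setminus\sigma(\cS)$. If instead $\tau+\sigma(w)=\sigma(a+c)$, with $a\in\cA$ and $c\subset\{u,v\}$, then $a\ne\{w\}$. Indeed, equality would give $\tau=\sigma(c)$, and then $K_\tau=0$ by (E2). So $(\{w\},a)$ is a pair with value $\tau+\sigma(c)$, and (E4) allows at most $c_0n/2$ such nodes.

In total, at most $3c_0n/4$ nodes have $\tau+\sigma(w)\in R$. By (E3) and Lemma \ref{lem:anti}, some $w$ satisfies both $\hat\xi(w)\ne0$ and $\tau+\sigma(w)\notin R$.

Consider this $B_w$ on $K'$, modulo $\spn\{e_\rho:\rho\in R\}$. It has rank $r\ge1$. By \eqref{eq:shift}, it sends different summands into different coordinate lines. So its kernel is again a direct sum of subspaces of the $K_\tau$, and its image is spanned by $r$ basis vectors with indices outside $R$. Add these indices to $R$, and apply the induction hypothesis to the kernel to obtain a combination $B$. By Lemma \ref{lem:perturb}, $B_w+tB$ has the required property for small $t\ne0$. This completes the induction.

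Finally, take $K'=\ker J_0$ and $R=\sigma(\cS)$, and apply Lemma \ref{lem:perturb} once more. The perturbed matrix is injective for suitable $t_w$ and small $t\ne0$. So $O$ resolves $\cF_{uv}$.
\end{proof}

We can now prove part (b). The law of $G$ is invariant under permutations of $V$, so we may replace $O$ by an independent uniform set of the same size $k$. By monotonicity, we may assume $k\le2\log_2n$. Up to an event of probability $o(1)$, this set consists of $k$ independent uniform nodes $o_1,\dots,o_k$, all distinct.

Call $o_i$ \emph{good} if every node of $N[o_i]$ is open for $\{o_m:m\ne i\}$. Condition on $o_i$, and apply Lemma \ref{lem:sharp} to the other $k-1$ nodes. It shows that $o_i$ is good with probability $1-o(1)$. By Markov's inequality, the set $S$ of good nodes a.a.s.\ has size at least $0.9k$.

Let $U$ be the output of Algorithm \ref{alg:seq}. All nodes of $N[S]$ are open for $U$, so $U$ contains $N[S]$ and then $N[N[S]]$. Applying Condition \ref{cond:exp}(ii) twice gives
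\[
|U|\ge(15/4)^2\cdot0.9k>12k>11\log_2n .
\]
By Appendix \ref{app:all}, every node is open for $U$. Since $G$ is connected and the algorithm has stopped, $U=V$. \qed

\end{document}
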